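# Non-Computable Regions of Attraction of CBF-Based Safety Filters for Stable Minimum-Phase Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter based on a control barrier function (CBF) keeps a plant safe, but it may prevent the plant from returning to its operating point. We ask whether the set of states that do return can be determined for a single-input linear plant with a stable linear nominal loop and one affine, minimum-phase constraint of relative degree one. In the plane, this set is known to be the whole state space. We prove that in higher dimension it can be non-computable. We construct one such filter, of large but fixed dimension and with computable real coefficients, that simulates every Turing machine. Each machine is assigned a cube of safe initial states inside a common bounded box. The trajectories from this cube converge to the origin if the machine halts, and to a periodic orbit otherwise. Hence no algorithm decides which safe states are recovered, or computes the recovered volume of the box to arbitrary accuracy. For rational coefficients and variable dimension, we also prove that deciding global stability of filters in this class is coNP-hard.

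## I. Introduction

An engineer who places a safety filter around a stabilizing controller needs two guarantees: the constraint must hold, and the state must still return to the operating point. Control barrier functions (CBFs) give the first by construction [1]. The second can fail, so it has to be verified afterwards.

For a linear plant with an affine constraint, this verification looks tractable. The closed loop is continuous and has only two affine modes. It is globally exponentially stable when the modes share a quadratic Lyapunov function [3], and related conditions cover several constraints [4] and full relative degree [5]. The role of the zero dynamics is examined in [6]. Two stable modes are not enough in general [7], [8], and a complete stability characterization is named as an open problem in [9].

Kiss, Mestres, Bartfai, Mousavi, and Ames [2] settled the planar case. If the constraint is minimum phase, the origin is globally exponentially stable for every gain. If its zero is positive, the region of attraction is bounded by a periodic orbit, a homoclinic loop, or a stable manifold. They also gave a three-state minimum-phase example with a limit cycle, and left higher dimensions open.

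We therefore ask: *can the planar classification be extended to arbitrary dimension by any effective criterion, at least when both modes are stable?*

Negative results are known for richer classes of systems. In discrete time, stability is NP-hard to decide for possibly discontinuous maps with two linear pieces [10], and undecidable for systems with many saturations or rectifiers [11], [12]. In continuous time, stability was recently shown to be undecidable for polynomial vector fields [13], [14] and for switched linear systems [15]. Closest to our work, Graça and Zhong constructed analytic and smooth computable vector fields with non-computable basins [16], [17]. We follow them in assigning an open set of initial states to each computation. These constructions use discontinuities, switching signals, or several nonlinear terms. A filter with one constraint has a single scalar rectifier, and we also require both of its modes to be Hurwitz.

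We make two contributions. First, we show that global stability of minimum-phase filters with rational data is coNP-hard when the dimension is part of the input. Second, and mainly, we construct one minimum-phase filter with computable real coefficients whose safe recoverable set is non-computable. It cannot even be approximated in volume, to arbitrary certified accuracy, on a bounded box.

Several ingredients have precedents. Encoding truth assignments by residues modulo primes comes from [18], [19]. Simulating machines by flows with piecewise constant rates is in the spirit of [20], [21]. Replicator dynamics are known to be Turing complete on an invariant submanifold [22]; we need a simulation that survives discretization and unknown higher-order terms, so we build our own. Sharing one nonlinear element among many virtual nodes is an idea from delay-based computing [23].

## II. Background

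### A. Safety filters

Consider $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu$ with scalar input and nominal controller $-\mathbf K\mathbf x$. The safe set is $\mathcal C=\{h\ge0\}$, where $h(\mathbf x)=\mathbf c^\top\mathbf x+d$ and $\mathbf c^\top\mathbf B\neq0$. The filter with gain $\alpha>0$ applies the input nearest to $-\mathbf K\mathbf x$ that satisfies $\dot h+\alpha h\ge0$. With $\mathbf A_0=\mathbf A-\mathbf B\mathbf K$ and $s_+=\max\{s,0\}$, the closed loop is

$$
\dot{\mathbf x}=\mathbf A_0\mathbf x+\frac{\mathbf B}{\mathbf c^\top\mathbf B}\Bigl(-\mathbf c^\top(\mathbf A_0+\alpha\mathbf I)\mathbf x-\alpha d\Bigr)_+ , \tag{1}
$$

and $\mathcal C$ is forward invariant. The matrix $\tilde{\mathbf A}$ of the active mode has as eigenvalues $-\alpha$ and the invariant zeros of the constraint [3].

We call (1) a *minimum-phase filter* if $d>0$ and both $\mathbf A_0$ and $\tilde{\mathbf A}$ are Hurwitz. As in [2], $\mathcal B(\mathbf 0)$ is the region of attraction of the origin, and $\mathcal B(\mathbf 0)\cap\mathcal C$ is the *safe recoverable set*.

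### B. Normal form

We work with the loop

$$
\dot{\boldsymbol\xi}=\mathbf F\boldsymbol\xi+\mathbf bu,\qquad y=\mathbf f^\top\boldsymbol\xi,\qquad u=(y-\beta)_+,\qquad\beta>0, \tag{2}
$$

whose *kernel* is $g(t)=\mathbf f^\top e^{\mathbf Ft}\mathbf b$.

**Lemma 1** *(Loops are filters):* Let $\mathbf F$ and $\mathbf F+\mathbf b\mathbf f^\top$ be Hurwitz and let $\alpha>0$. Add the state $\dot x_{\rm e}=-\alpha x_{\rm e}-y+u$, and take $\mathbf K=0$ and $h=x_{\rm e}+\beta/\alpha$. This defines a minimum-phase filter whose $\boldsymbol\xi$-component obeys (2).

*Proof.* Since $\dot h+\alpha h=u-y+\beta$, the filter applies $u=(y-\beta)_+$. The two modes are block triangular, with diagonal blocks $(\mathbf F,-\alpha)$ and $(\mathbf F+\mathbf b\mathbf f^\top,-\alpha)$. ∎

The state $x_{\rm e}$ is a stable linear system driven by (2). It therefore preserves global exponential stability and convergence to the origin or to a periodic orbit. Every state with $|x_{\rm e}|\le\beta/\alpha$ is safe.

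To make the active mode Hurwitz, we use an *inhibitory block* of order $l$, with parameters $\lambda>0$ and $\Omega\ge1$:

$$
\dot z_1=-\Omega z_1+\lambda u,\qquad \dot z_j=-\Omega z_j+\lambda z_{j-1}\quad(2\le j\le l).
$$

Its output $\sum_j\binom lj z_j$ has the nonnegative kernel

$$
g_{\rm in}(t)=\sum_{j=1}^l\binom lj\frac{\lambda^jt^{j-1}}{(j-1)!}e^{-\Omega t}.
$$

**Lemma 2** *(Hurwitz active mode):* Let $\mathbf F$ be Hurwitz and $g=g_*-g_{\rm in}$. If the Laplace transform of $g_*$ satisfies

$$
(1+|s|)^l\,|\hat g_*(s)|<(\lambda/\Omega)^l\qquad\text{for }\operatorname{Re}s\ge0, \tag{3}
$$

then $\mathbf F+\mathbf b\mathbf f^\top$ is Hurwitz.

*Proof.* We have $\det(s\mathbf I-\mathbf F-\mathbf b\mathbf f^\top)=(1-\hat g)\det(s\mathbf I-\mathbf F)$ and

$$
1-\hat g=\Bigl(\frac{s+\Omega+\lambda}{s+\Omega}\Bigr)^l-\hat g_* .
$$

For $\operatorname{Re}s\ge0$, the first term has modulus at least $(\lambda/\Omega)^l(1+|s|)^{-l}$. ∎

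If $g_*(t)=O(t^{l-1})$ at $0$, integration by parts bounds the left side of (3) by $2^l\bigl(\|g_*\|_1+|g_*^{(l-1)}(0)|+\|g_*^{(l)}\|_1\bigr)$.

### C. Computability

A real number or function is *computable* if an algorithm evaluates it to any requested accuracy [24]. We use three elementary facts.

- The flow of a computable Lipschitz field is computable, by Euler's method.
- The derivatives of a smooth computable function are locally computable, by difference quotients.
- A zero of a computable map that is unique in a given closed rational box is computable, also as a function of parameters, by subdivision.

A two-counter program has three kinds of instruction: increment a counter and jump; test a counter, decrement it if it is positive, and jump according to the outcome; halt. By Minsky's theorem [25], there is one such program with the following property. From any Turing machine $\mathsf M$ one can compute initial counters on which the program halts if and only if $\mathsf M$ halts on the empty tape.

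## III. Main results

We treat global stability first and then the region of attraction.

### A. Global stability

In the plane, every minimum-phase filter is globally exponentially stable (GES) [2, Thm. 1]. In general dimension, it is hard even to distinguish GES from divergence.

**Theorem 1** *(Global stability is coNP-hard):* Fix a rational $\alpha>0$. From a 3-CNF formula one can construct, in polynomial time, a minimum-phase filter with rational data and gain $\alpha$ such that:

(a) if the formula is unsatisfiable, the origin is GES;

(b) if it is satisfiable, some safe trajectory is unbounded.

*Proof.* We build a loop (2) with $\beta=1$ and apply Lemma 1.

*Encoding.* Add a new variable and a clause requiring it to be false, so that the all-true assignment fails. Let $m$ be the number of clauses. Assign the first primes $p_1,p_2,\dots$ to the variables, and put $\sigma=1/\prod p_i$. An integer $k$ encodes the assignment in which variable $i$ is true exactly when $p_i\mid k$. Every assignment is encoded by some $0\le k<1/\sigma$.

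At $t=2\pi k$, the function $\chi_p(t)=p^{-1}\sum_{j=0}^{p-1}\cos(jt/p)$ is the indicator of $p\mid k$. For each clause, multiply the factors $1-\chi_p$ of its positive literals and $\chi_p$ of its negated literals. Let $S(t)$ be the sum of these products. Then $S(2\pi k)$ counts the violated clauses, and $|S'|\le12m$. Define

$$
\psi(t)=10^4m^2(1-\cos t)+S(t)-\tfrac12,\qquad g_1(t)=e^{-\sigma t}(1-e^{-t})^2\psi(t).
$$

In this proof, $C$ and $1/c$ denote positive quantities bounded by fixed polynomials in $m/\sigma$. The function $g_1$ and its first three derivatives are bounded by $Ce^{-\sigma t}$.

Let $\mu$ be a sufficiently high fixed power of $m/\sigma$. Take

$$
g=-\mu^{11}g_1-g_{\rm in},\qquad l=3,\quad\lambda=\mu^5,\quad\Omega=\mu .
$$

The function $g_1$ is a rational combination of polynomially many damped cosines with rational rates. Hence $g$ has a rational realization of polynomial size with $\mathbf F$ Hurwitz. Condition (3) holds because $C\mu^{11}<\mu^{12}$.

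For $|\vartheta|\le\pi$, the bound $1-\cos\vartheta\ge\vartheta^2/5$ gives

$$
\psi(2\pi k+\vartheta)\ge S(2\pi k)-\tfrac12+2000m^2\vartheta^2-12m|\vartheta|. \tag{4}
$$

The right side exceeds $1/4$ whenever $S(2\pi k)\ge1$.

*Unsatisfiable formulas.* Here $g\le0$. Therefore $0\le u(t)\le|\mathbf f^\top e^{\mathbf Ft}\boldsymbol\xi(0)|$, and the loop is GES.

*Satisfiable formulas.* Let $k_*\ge1$ be the least integer that encodes a solution. Put

$$
t_a=2\pi k_*-\frac1{25m},\qquad t_b=2\pi k_*-\frac1{200m}.
$$

By (4), $\psi\ge1/4$ on $[0,t_a]$. The bounds $1-\cos\vartheta\le\vartheta^2/2$ and $|\sin\vartheta|\ge|\vartheta|/2$ give $\psi(t_b)\le-1/4$, and $|\psi|\le9$, $\psi'\le-13m$ on $[t_a,t_b]$. Since $\sigma t_b\le2\pi$,

$$
g_1\ge c\min\{t,1\}^2\ \text{on }[0,t_a],\qquad g_1'\le-c\ \text{on }[t_a,t_b],\qquad g_1(t_b)\le-c. \tag{5}
$$

Let $\delta=\mu^{-1/3}$, and call the integral of $u$ its mass. A time $t_0$ is an *onset* if the mass on $[t_0,t_0+\delta/2]$ is at least $\max\{1,\mu^{3/4}M\}$, where $M$ is the mass before $t_0$. The initial state $\mathbf b$ amounts to a unit impulse at time zero, which is thus an onset. We show that every onset is followed by another.

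Shift time so that $t_0=0$. For $t\in[\delta,t_a]$, all input applied since time zero lowers $y(t)$. By (5),

$$
y(t)\le\mu^{11}M\bigl(C-c\,\delta^2\mu^{3/4}\bigr)\le0,
$$

so $u=0$ on this interval.

Let $a$ be the mass on $[0,\delta]$, and let $\bar y+1$ be the output caused by all input before $t_a$. In $C^1[t_a,t_b]$,

$$
\bar y=-\mu^{11}a\,\bigl(g_1+O(C\delta)\bigr).
$$

Indeed, the pulse has width at most $\delta$, the earlier mass is at most $\mu^{-3/4}a$, the threshold is at most $a$, and $g_{\rm in}$ is exponentially small in $\mu$ at these lags. Hence $\bar y'\ge c\mu^{11}a$, and $\bar y$ has one zero $t_1$, with $t_a<t_1\le t_b-c$. The input stays zero until $t_1$.

Put $\delta'=1/(10\lambda)$. On $[0,\delta']$ we have $g\le0$ and $\int|g|\le1/2$. On $[t_1,t_1+\delta']$, the first fact gives $u\le\bar y$. The second then gives $u\ge\bar y/2$, because $\bar y$ increases. The mass on this interval is therefore at least

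$$
c\mu^{11}a\,\delta'^2\ge c\mu a\ge\mu^{3/4}(a+M).
$$

Thus $t_1$ is an onset. The masses of the successive pulses tend to infinity, so $\boldsymbol\xi$ is unbounded. ∎

**Remark 1** *(Stability certificates):* Unless NP = coNP, no sound family of polynomial-size certificates, checkable in polynomial time, covers all GES minimum-phase filters with rational data.

### B. Region of attraction

Theorem 1 concerns the cost of an algorithm. For the region of attraction, there may be no algorithm at all.

The filter in the next theorem has a periodic orbit along which it intervenes in short pulses. Nearby trajectories carry out a computation in the small differences between these pulses. While the computation runs, the trajectory approaches the orbit. If the computation halts, the pulses die out and the nominal loop brings the state to the origin.

**Theorem 2** *(Recovery encodes halting):* For every rational $\alpha>0$, there is a minimum-phase filter with gain $\alpha$, $\mathbf K=0$, and computable real coefficients that has the following property. There are a nonconstant periodic orbit $\gamma$, a bounded rational box $\mathcal Q\subset\mathcal C$, and an algorithm that assigns to each Turing machine $\mathsf M$ a nonempty open rational cube $\mathcal U_{\mathsf M}\subset\mathcal Q$, such that:

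(a) if $\mathsf M$ halts, then $\mathcal U_{\mathsf M}\subset\mathcal B(\mathbf 0)$;

(b) otherwise, every trajectory from $\mathcal U_{\mathsf M}$ converges to $\gamma$.

The proof occupies Section IV.

**Corollary 1** *(Non-computable safe recoverable set):* For this filter, no algorithm decides whether a rational safe state lies in $\mathcal B(\mathbf 0)$. This remains true if the algorithm is also given a cube around the state that lies entirely inside or entirely outside $\mathcal B(\mathbf 0)$. Moreover, the volume of $\mathcal B(\mathbf 0)\cap\mathcal Q$ is not a computable number.

*Proof.* The first two claims follow from the undecidability of halting.

For the third, fix a rational neighborhood of the origin inside $\mathcal B(\mathbf 0)$. List the open rational boxes that validated integration shows to be mapped into it at some rational time. Their union is $\mathcal B(\mathbf 0)$. If the volume were computable, we could continue the list until the uncovered part of $\mathcal B(\mathbf 0)\cap\mathcal Q$ had smaller volume than $\mathcal U_{\mathsf M}$. Then $\mathsf M$ would halt exactly when a listed box meets $\mathcal U_{\mathsf M}$, which is decidable. ∎

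Inner estimates of this safe recoverable set can thus converge in volume, but no algorithm can supply error bounds that tend to zero.

**Remark 2** *(Scope):* The dimension in Theorem 2 is fixed but large, and we do not estimate it. The coefficients solve finitely many exact tuning equations. We do not claim that they are rational, or that the conclusion survives perturbations of the plant. It is robust with respect to the initial state. Neither theorem asserts that global stability is undecidable.

## IV. Construction of the filter

We first simulate the counter program by a quadratic map, in a way that tolerates arbitrary cubic errors. It then suffices to prescribe the second-order Taylor polynomial of a return map. We do this for an ideal network of pulses, and finally realize that network with one rectifier.

Vectors carry the maximum norm unless stated otherwise, and a superscript $+$ marks the next iterate. Constants do not depend on $\mathsf M$.

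### A. Counters stored in tanks

Fix Minsky's program, with one halt instruction. By duplicating the other instructions, we may assume that none jumps to itself.

We use finitely many *tanks* with real levels $T_j$, and *moves* $q=0,\dots,N$. Move $q$ has a set $S_q$ of four tanks and an integer rate vector $v_q$ supported in $S_q$. Put $\ell_q(T)=\sum_{j\in S_q}T_j$. A *run* is a solution of

$$
\frac{dT}{d\tau}=\sum_qp_qv_q,\qquad\Bigl|\log\frac{p_q}{p_{q'}}-\ell_q(T)+\ell_{q'}(T)\Bigr|\le1\quad\text{for all }q,q', \tag{6}
$$

where $p(\tau)$ is a measurable positive probability vector. Any run can be continued for all time by taking $p_q\propto e^{\ell_q(T)}$.

**Lemma 3** *(Robust counter machine):* There are moves with $\ell_0(v_0)=2$ and $\ell_q(v_0)=0$ for $q\ge1$, and rational vectors $T_{\mathsf M}$ computable from $\mathsf M$, such that every run from $T_{\mathsf M}$ behaves as follows. If $\mathsf M$ halts, then $p_0\to1$. Otherwise $p_0\le1/2$ at all times.

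*Proof.* *The moves.* Each instruction has a *home triple* of tanks $(\mathsf u,\mathsf a,\mathsf b)$. Counters $(n_1,n_2)$ are represented there by the levels

$$
U\bigl(1,\ n_1+\tfrac12,\ n_2+\tfrac12\bigr),\qquad U>0,
$$

with all other tanks empty. In the exact computation, a move starts from a triple of nonempty tanks and fills a fourth. It ends when one of the three is empty, which leaves a new triple.

Tanks other than home tanks belong to one instruction only, and those filled after a test belong to one branch only. We describe the moves for the first counter. The rates in the next two items equal one.

- An increment drains $\mathsf u$, adds to $\mathsf a$, and fills a new tank $\mathsf u'$.
- A test drains $\mathsf u$ and $\mathsf a$ and fills $\mathsf u'$. If $\mathsf u$ empties first, the counter was positive, and $(\mathsf u',\mathsf a,\mathsf b)$ represents the decremented value. Otherwise a second move drains $\mathsf u'$, adds to $\mathsf u$, and fills $\mathsf a'$. Then $(\mathsf u,\mathsf a',\mathsf b)$ holds the original levels.

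Each branch ends with six transfers. A transfer drains one tank at rate $1$ and fills another at rate $10^3$. The first three carry the triple to new tanks, and the last three carry it to the home of the next instruction. An instruction thus takes seven or eight moves and multiplies $U$ by $10^6$.

Move $0$ starts at the home of the halt instruction. It fills a tank of its own at rate $2$ and drains nothing.

Call the triples at which moves start or end *junctions*. The sets $S_q$ are distinct, and exactly one move starts at each junction. Also, a junction lies in $S_q$ only if $q$ starts or ends there. For home triples, this follows from the list of moves. Any other junction contains a tank private to its instruction. Along its branch, it contains the tank just filled, which is absent from earlier moves, and the tank next emptied, which is absent from later ones. It also contains a tank absent from the other branch after the test.

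*Scales.* Let $\bar n$ be the sum of the initial counters, and let $E_0$ be a large fixed multiple of $\bar n+1$. After $k$ completed instructions and $i$ completed moves, so that $7k\le i\le8k+8$, put

$$
E=5^iE_0,\qquad U_k=10^{6k}E_0^2,\qquad b_k=\bar n+k+1 .
$$

Since $5^8<10^6$, the quantities

$$
b_kU_ke^{-E}\qquad\text{and}\qquad\sum_kb_k5^{8k}E_0/U_k \tag{7}
$$

are as small as we wish, uniformly in $k$ and $\mathsf M$.

Say that the run is *in move $q$* if three conditions hold: its fourth tank has level $3E$; all tanks outside $S_q$ lie in $[-E,E]$; and its starting triple has levels in $[U_k/10,\,Cb_kU_k]$. Let $T_{\mathsf M}$ be the exact initial configuration with unit $U_0$, with $3E_0$ added to the first tank to be filled. We proceed by induction over the moves.

*One move.* Let the run be in move $q\ne0$. While the tanks of $S_q$ are at least $3E-1$ and the others are at most $E+1$, (6) gives $1-p_q\le Ce^{-E}$. Within time $Cb_kU_k$, a drained tank falls to $3E$. By (7), the run stays within distance $1$ of the motion with velocity $v_q$ until then.

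At that time, the end triple $J$ is within $CE$ of the result of the exact move applied to the starting levels. All other tanks lie in $[-3E,3E]$.

*Handover.* While the tanks outside $J$ are $O(E)$, the moves with $J\not\subset S_{q'}$ have weight $O(e^{-E})$, because the levels in $J$ are much larger than $E$. Over a time $CE$, their total effect is less than $1$.

Each remaining move has one tank outside $J$, and these tanks are distinct. The move that starts at $J$ fills its tank at rate at least one, so that tank stays above $-3E-1$. The moves that end at $J$ drain theirs at rate one. Once such a tank is below $-4E$, its move has weight $O(e^{-E})$, so the tank stays above $-5E$.

The filled level minus the sum of the drained levels grows at rate at least $1/2$. Hence the filled level reaches $15E$ within time $CE$. By then, the levels in $J$ have changed by at most $CE$, and all other tanks lie in $[-5E,5E]$. These are the bounds required for the next move.

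*Accumulated error.* Each instruction changes the ratios $\mathsf a/\mathsf u$ and $\mathsf b/\mathsf u$ by the exact amount, up to an error $Cb_kE/U_k$. The relative error in the unit is at most $CE/U_k$. By (7), the ratios at every home triple are within $1/4$ of their exact values, and the unit is within a factor $2$ of $U_k$. Hence every test takes the correct branch and all junction levels lie in the required range. This closes the induction.

If $\mathsf M$ does not halt, no visited junction lies in $S_0$, so $p_0\le Ce^{-E_0}\le1/2$ throughout. If it halts, the run is eventually in move $0$. From then on, each $\ell_0-\ell_q$ with $q\ge1$ grows at rate $2+O(1-p_0)\ge1$, so $p_0\to1$. ∎

### B. A quadratic map that computes

Put $V_{qq'}=\ell_q(v_{q'})$, $\bar V=\max|V_{qq'}|\ge2$, $c_1=1/(8\bar V)$, and $\Lambda=32\bar V^2$. For $X=(X_0,X_*)\in\mathbb R\times\mathbb R^N$, define

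$$
Q_q(X)=X_q\Bigl((VX)_q-X_0-\Lambda\sum_{q'\ge1}X_{q'}\Bigr).
$$

Then

$$
Q_0=X_0\bigl(X_0+O(|X_*|)\bigr),\qquad Q_q=X_q\bigl(-X_0+O(|X_*|)\bigr)\quad(q\ge1). \tag{8}
$$

Choose $c_2\in(0,1)$ so that these $O$-terms are at most $X_0/4$ in modulus on the cone

$$
\mathcal V=\{X_0>0,\ |X_*|\le c_2X_0\}.
$$

**Lemma 4** *(Computation despite cubic errors):* Fix $C_0,\kappa>0$. From $\mathsf M$ one can compute a nonempty open rational box $\mathcal X_{\mathsf M}$ in the positive orthant with the following property. Let a sequence start in $\mathcal X_{\mathsf M}$ and satisfy

$$
|X^+-X-Q(X)|\le C_0|X|^3 \tag{9}
$$

as long as $|X|\le\kappa$. If $\mathsf M$ halts, the sequence enters $\mathcal V$ before leaving $\{|X|<\kappa\}$. Otherwise it stays in that set and tends to zero.

*Proof.* For positive $X$, put $r=\sum X_q$, $p=X/r$, and $\delta=r^2/\min_qX_q\ge r$. When $\delta$ is small, $X^+$ is positive and

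$$
\log X_q^+-\log X_q=r\bigl[(Vp)_q-p_0-\Lambda(1-p_0)+O(\delta)\bigr]. \tag{10}
$$

At each step, let $\tau$ advance by $r$ and let $T$ move with velocity $\sum p_qv_q$, starting from $T_{\mathsf M}$. Then $\ell_q(T)$ changes by $r(Vp)_q$.

Choose $\mathcal X_{\mathsf M}$ inside the set where $|\log X_q-\ell_q(T_{\mathsf M})+\Gamma|<1/4$ for all $q$. A large computable $\Gamma$ makes the initial value $\delta_0$ as small as needed.

While $p_0<1-c_1$, (10) shows that $\log\delta$ changes in each step by at most

$$
r\,[3\bar V-\Lambda c_1+O(\delta)]\le-r .
$$

Thus $\delta\le\delta_0e^{-\tau}$ and $\sum r\delta\le2\delta_0$. The accumulated error in (10) is $O(\delta_0)$, so $T$ is a run in the sense of (6). Also, $r^+\ge r-Cr^2$, so infinitely many steps take infinite time $\tau$.

If $\mathsf M$ does not halt, Lemma 3 gives $p_0\le1/2$ forever, and $|X|\le\delta\to0$.

If $\mathsf M$ halts, $p_0$ reaches $1-c_1$. From then on $(Vp)_0-(Vp)_q\ge3/2$ for $q\ge1$, so each $\log(X_q/X_0)$ falls by at least $r$ per step. The sequence enters $\mathcal V$ within a further time $1+\log(1/c_2)$. During this time $\delta$ grows by at most a fixed factor, so it stays small. ∎

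### C. Degenerate fixed points

Let $\mathcal P=(\mathcal P_1,\mathcal P_2)$ be a smooth local map in variables $(X,Z)$. Suppose that $\mathcal P_2(X,Z)=Z$ has a solution $Z=\zeta(X)$ near $X=0$, with $I-\partial_Z\mathcal P_2$ invertible. With derivatives taken at $(0,\zeta(0))$, put

$$
R(X)=\mathcal P_1(X,\zeta(X))-X,\qquad G=\partial_Z\mathcal P_1,\qquad D=\partial_Z\mathcal P_2-\zeta'(0)G .
$$

Suppose also that $D$ has spectral radius less than one. These conditions persist under small perturbations. Define the *reduced field*

$$
\mathcal R=\bigl(I-G(I-D)^{-1}\zeta'(0)\bigr)R. \tag{11}
$$

We call $\mathcal P$ *tuned* if $\mathcal R=Q+O(|X|^3)$. A smooth family with parameter $\mathbf a$ is *tunable* at $\mathbf a_0$ if it is tuned there and the map from $\mathbf a$ to the 2-jet of $\mathcal R$ at $0$ is a local diffeomorphism.

If the family also depends smoothly on a further small parameter, the implicit function theorem keeps it tunable at a nearby, continuously varying $\mathbf a$.

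**Lemma 5** *(Local dynamics):* Let $\mathcal P$ be tuned, and use the coordinates

$$
W=Z-\zeta(X),\qquad\hat X=X+G(I-D)^{-1}W .
$$

There are a norm on $W$ and a constant $K_0$ such that, for each $K\ge K_0$, the following hold as long as $|\hat X|$ is below a threshold depending on $K$.

(a) The condition $|W|\le K|\hat X|^2$ is preserved, and under it $\hat X$ satisfies (9) for some $C_0$. After a number of steps depending only on $K$, the condition holds with $K_0$.

(b) If moreover $\hat X\in\mathcal V$, then $\hat X^+\in\mathcal V$ and $\hat X_0+\frac12\hat X_0^2\le\hat X_0^+\le2\hat X_0$.

The constants can be chosen uniformly for nearby tuned members of a smooth family.

*Proof.* The matrix in (11) has determinant $\det(I-\partial_Z\mathcal P_2)/\det(I-D)\ne0$. Hence $R=O(|X|^2)$, and $(0,\zeta(0))$ is a fixed point. Up to errors $O(|X|^3+|X||W|+|W|^2)$, Taylor's formula gives

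$$
X^+=X+R+GW,\qquad W^+=DW-\zeta'(0)R,
$$

and therefore $\hat X^+=\hat X+Q(\hat X)$ with the same error.

Choose a rational quadratic norm with $|D|<1$. For small $|\hat X|$, the ratio $\varrho=|W|/|\hat X|^2\le K$ obeys $\varrho^+\le\vartheta\varrho+C_1$, where $\vartheta<1$ and $C_1$ do not depend on $K$. Taking $K_0\ge2C_1/(1-\vartheta)$ proves (a).

On $\mathcal V$, (8) and (9) give the bounds on $\hat X_0^+$, and

$$
|\hat X_*^+|\le(1-\tfrac12\hat X_0)|\hat X_*|+C_0\hat X_0^3 . \tag{12}
$$

The right side is at most $c_2\hat X_0^+$ once $C_0\hat X_0\le c_2/2$. ∎

We call $\{\hat X\in\mathcal V,\ |W|\le K_0|\hat X|^2\}$ the *funnel*, and write $\mathcal K(\kappa)$ for its compact part with $\kappa\le\hat X_0\le2\kappa$. For small $\kappa$, every funnel orbit that starts with $\hat X_0\le\kappa$ meets $\mathcal K(\kappa)$.

### D. A network of pulses

A *pulse network* has ordered nodes, weights $w_{ij}\in\mathbb R$ and $\nu_{ij}\ge0$ for $i\neq j$, and a leak factor $\rho$. Node $i$ stores a polynomial $y_i(\tau)$ of degree at most two.

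In one *sweep*, the nodes act in order. Node $j$ emits the pulse $u_j=(y_j-\frac34)_+$, replaces $y_j$ by $\rho y_j$, and adds

$$
\frac34\int\bigl[w_{ij}-\nu_{ij}(\tau-\tau')^2\bigr]u_j(\tau')\,d\tau' \tag{13}
$$

to every other $y_i$. After the sweep, we translate $\tau$ so that $y_1'(0)=0$. This defines the sweep map on the states with $y_1'(0)=0$.

The map is continuous wherever the polynomials that are read, and the final $y_1$, are strictly concave. It is smooth if, in addition, all pulses are nonzero. For $0<\rho<1$, strict concavity of all the $y_i$ is preserved. A state is *silent* if $\max y_i<3/4$ for every $i$.

**Lemma 6** *(A tuned network that can stop):* There is a family of networks, with weights $w_{ij}$ that are computable affine functions of $\mathbf a$, such that the following hold for every sufficiently small $\rho>0$.

(a) The sweep map is tunable at some $\mathbf a(\rho)$, and all pulses are nonzero at its fixed point.

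(b) Every funnel state that is close enough to the fixed point, and whose polynomials are all strictly concave, eventually becomes silent.

*Proof.* We design the network at $\rho=0$ and then perturb it.

*Two layers.* Each layer consists of hidden nodes followed by output nodes $q=0,\dots,N$. Output node $0$ is the *clock*. Set $\nu_{ij}=1$ if $j$ is the clock of the layer that does not contain $i$, and $\nu_{ij}=0$ otherwise. The weights $w_{ij}$ run only from the outputs of one layer to the nodes of the other, and from hidden nodes to the outputs of their own layer.

Suppose the previous layer emitted outputs of masses $m_0=m,m_1,\dots,m_N$, with a clock pulse proportional to $(L-\tau^2)_+$. This pulse has variance $L/5$. By (13), node $i$ of the current layer reads

$$
y_i-\tfrac34=\tfrac34m(L_i-\tau^2),\qquad L_i=\frac1m\sum_jw_{ij}m_j-\frac L5-\frac1m ,
$$

where the sum runs over the masses of all its sources. It emits the mass $m\phi(L_i)$, with $\phi(s)=s_+^{3/2}$. Put

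$$
s=\frac{11}5-\frac L5-\frac1m,\qquad\mu_q=\frac{m_q}m-1\quad(q\ge1).
$$

The weights can make $L_i-s$ any affine function of $\boldsymbol\mu$. For an output node, they can also add any linear combination of the hidden values $\phi(L_j)$.

Take one hidden node with $L_j=s+k+\mathbf n\cdot\boldsymbol\mu$ for each $k\in\{0,1,2\}$ and each $\mathbf n$ that is a sum of at most two standard basis vectors, repetitions allowed. Let $\mathcal H$ be the span of the functions $\phi(L_j)$.

The three functions $\phi(1+k+t)$ have independent 2-jets at $t=0$, by a Vandermonde determinant. The powers $(s-1+\mathbf n\cdot\boldsymbol\mu)^j$ with $j\le2$ span all polynomials of degree at most two. Thus $\mathcal H$ realizes every 2-jet at $(s,\boldsymbol\mu)=(1,0)$. A jet that vanishes on $\boldsymbol\mu=0$ is realized by a function that vanishes there identically, namely $H(s,\boldsymbol\mu)-H(s,0)$.

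Define the outputs by

$$
L_q^+=\omega(s)+H_q(s,\boldsymbol\mu),\qquad m_q^+=m\phi(L_q^+),\qquad L^+=L_0^+, \tag{14}
$$

where $H_q\in\mathcal H$ and

$$
\omega(s)=s+\tfrac23-\tfrac23\phi(s)=1-\tfrac14(s-1)^2+O(|s-1|^3).
$$

Note that $\omega\le1$, with equality only at $s=1$.

*Tuning.* Use the coordinates

$$
X_0=\tfrac34(1-m),\qquad X_q=\tfrac34(m_q-m),\qquad Z_1=L-1 .
$$

On $Z_1=0$, we have $(s-1,\boldsymbol\mu)=\frac43(-X_0,X_*)+O(|X|^2)$.

Take all $H_q$ to vanish on $\boldsymbol\mu=0$, with linear part zero for $q=0$ and $\frac23\mu_q$ for $q\ge1$. Then (14) fixes the origin, where its linearization is $(X,Z_1)\mapsto(X,0)$. The set $X_*=0$ is invariant. On it, for $Z_1=0$,

$$
X_0^+=X_0+\tfrac12X_0^2+O(|X_0|^3).
$$

A variation of the $H_q$ with leading homogeneous terms $\dot H_q$ changes $X^+$, to leading order, by

$$
\tfrac98\bigl(-\dot H_0,\ \dot H_1-\dot H_0,\ \dots,\ \dot H_N-\dot H_0\bigr). \tag{15}
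$$

This correspondence is invertible. Since $Q(X_0,0)=(X_0^2,0)$, we can choose the quadratic parts of the $H_q$ so that $X^+=X+\frac12Q(X)+O(|X|^3)$ on $Z_1=0$. We use these weights in both layers.

After a sweep with $\rho=0$, the second layer stores zero. The first layer stores an injective linear function of $(m,mL,m_1,\dots,m_N)$. Complete $(X,Z_1)$ by linear coordinates $Z_2$ that vanish on this subspace, and put $Z=(Z_1,Z_2)$.

The sweep maps into $Z_2=0$, where it equals (14) applied twice. Hence $\zeta=O(|X|^2)$, $D$ is nilpotent, and the sweep map is tuned. At the fixed point, every $L_i$ is at least one.

Let $\mathbf a$ add to each $H_q$ of the second layer an element of a fixed subspace of $\mathcal H$ that maps isomorphically onto the 2-jets. The sweep still maps into $Z_2=0$, so $\mathcal R$ can be computed there. On that subspace, both $G$ and $\zeta'(0)$ vanish at $\mathbf a=0$. The first variation of $\mathcal R$ is therefore

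$$
\dot{\mathcal P}_1(X,\zeta(X))+\partial_{Z_1}\mathcal P_1(X,\zeta(X))\,\dot\zeta(X).
$$

If the variation of the $H_q$ vanishes to order $k\le2$, then $\dot\zeta=O(|X|^k)$, and the expression equals (15) up to $O(|X|^{k+1})$. The derivative of the 2-jet is thus block triangular by degree, with invertible diagonal blocks. The family is tunable at $\rho=0$, and the implicit function theorem gives (a).

*Collapse on the invariant set.* Let $\rho=0$, $\mathbf a=0$, $Z_2=0$, $X_*=0$, and $0<m<1$. Then

$$
L^+=\omega(s)\le1,\qquad m^+=m\phi(L^+)\le m .
$$

Suppose that $m$ stays positive, so that $L$ does too. If $m\to m_\infty>0$, then $L\to1$ and $s\to2-1/m_\infty<1$, which contradicts $\omega(s)\to1$. If $m\to0$, then $s\to-\infty$ and $L^+$ becomes negative, again a contradiction. So some layer emits zero from all its outputs. We call the first such layer *final*.

Fix a small $\kappa$, and let $\mathcal S=\mathcal K(\kappa)\cap\{Z_2=0,\ X_*=0\}$ for this map. From $\mathcal S$, the final layer comes after at least one full sweep, and every polynomial read up to and including that layer is strictly concave. These polynomials and their pulses therefore depend continuously on the initial state, $\mathbf a$, and $\rho$.

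Consider nearby data with $\rho>0$. Just after the same layer, each node stores $\rho$ times the polynomial it last read, plus terms (13) from the outputs of that layer. Those outputs have small masses $m_j$, and each term is at most $\frac34|w_{ij}|m_j$. Hence all maxima are below $3/4$, and no node emits again.

By compactness, $\mathcal S$ has an open neighborhood $\mathcal N$ whose strictly concave states become silent for all small $\rho>0$, with $\mathbf a=\mathbf a(\rho)$.

*Funnel orbits reach $\mathcal N$.* Return to $\rho=0$. After one sweep, an orbit from $\mathcal K(\kappa_1)$ satisfies $Z_2=0$, $\hat X=X$, and $|X_*|\le4\kappa_1$.

Because $X_*=0$ is invariant, the last term of (12) improves on $Z_2=0$ to $C|X_*|X_0^2$. So $|X_*|$ does not increase while the orbit travels to $\mathcal K(\kappa)$. For small $\kappa_1$, every orbit from $\mathcal K(\kappa_1)$ therefore reaches $\mathcal N$ within a bounded number of sweeps. By compactness, this persists for small $\rho$. Lemma 5 now gives (b). ∎

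### E. Proof of Theorem 2

Fix a large rational $\sigma$ such that Lemma 6 applies with $\rho=e^{-2\pi\sigma}$. We build a loop (2) with $\beta=3/4$ in which each node acts during its own short time window.

*The kernel.* Choose computable times $0<\theta_1<\theta_2<\dots<2\pi$, one for each node, such that these times and $2\pi$ are rationally independent. The lags $t_{ij}=(\theta_i-\theta_j)\bmod2\pi$, for $i\ne j$, are then distinct and nonzero.

Let $\mathcal Y$ be the space of real trigonometric polynomials of some large fixed degree, multiplied by $e^{-\sigma\theta}$. Every $Y\in\mathcal Y$ satisfies $Y(\theta+2\pi)=\rho Y(\theta)$.

By Hermite interpolation, choose $\Psi\in\mathcal Y$, linear in the weights, with $\Psi=O(\theta^{10})$ at zero and $\Psi(t_{ij})=\frac34w_{ij}$. Writing $\chi_{ij}=1-\cos(\theta-t_{ij})$, put

$$
\Phi=e^{-\sigma\theta}(1-\cos\theta)^5\Bigl(\prod_{i\ne j}\chi_{ij}^2\Bigr)\Bigl(1+\sum_{i\ne j}\frac{c_{ij}}{\chi_{ij}}\Bigr)\in\mathcal Y .
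$$

Each $\Phi''(t_{ij})$ is a positive multiple of $c_{ij}$, so we can choose $c_{ij}\ge0$ with $\frac12\Phi''(t_{ij})=\frac34\nu_{ij}$. The function $\Phi$ is nonnegative and vanishes exactly at the differences $\theta_i-\theta_j$ modulo $2\pi$, including zero.

The only common zeros of the translates $\Phi(\cdot-\theta_j)$ are the node times. Indeed, a common zero equals $\sum n_i\theta_i$ modulo $2\pi$ for a unique integer vector $\mathbf n$. For every $j$, this vector has the form $\mathbf e_j+\mathbf e_a-\mathbf e_b$. Unless $\mathbf n$ is a basis vector, this forces $n_j\ge1$ for all $j$, which contradicts $\sum n_i=1$.

For small $\varepsilon>0$, put $\Delta=\varepsilon^3$ and

$$
g_*=\Delta^{-1}\Psi-\Delta^{-3}\Phi,\qquad l=10,\quad\lambda=\varepsilon^{-2},\quad\Omega=\varepsilon^{-1}.
$$

The loop has the state $(Y,\mathbf z)$, where $\mathbf z$ belongs to the inhibitory block and

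$$
\dot Y=\partial_\theta Y+g_*u,\qquad y=Y(0)-\sum_j\binom{10}jz_j .
$$

Its kernel is $g_*-g_{\rm in}$, and the eigenvalues of $\mathbf F$ have real parts $-\sigma$ and $-\Omega$. Condition (3) holds because $C\varepsilon^{-9}<\varepsilon^{-10}$. Hence both modes are Hurwitz.

*Scaled coordinates.* Let $\mathcal Y_0\subset\mathcal Y$ consist of the functions that vanish, together with their derivative, at every $\theta_i$. Fix a computable projection $\Pi$ onto $\mathcal Y_0$. Describe $Y$ by the coordinates $Y(\theta_i)$, $\Delta Y'(\theta_i)$, and $\Theta=-\Delta^2\Pi Y$, and put

$$
y_i(\tau)=Y(\theta_i)+\Delta Y'(\theta_i)\,\tau-\tfrac12\Theta''(\theta_i)\,\tau^2 .
$$

We take the degree large enough that the values $\Theta''(\theta_i)$ are independent. The definitions give two facts.

(i) In these coordinates, the operator $\Delta\partial_\theta$ is polynomial in $\Delta$. At $\Delta=0$, it differentiates each $y_i$ and sends $\Theta$ to zero. Thus the shift $Y\mapsto Y(\cdot+\Delta\tau)$ is analytic in $(\Delta,\tau)$. At $\Delta=0$, it shifts each $y_i$ by $\tau$ and fixes $\Theta$. In particular, $Y(\theta_i+\Delta\tau)$ is analytic and has the limit $y_i(\tau)$.

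(ii) The coordinates of $\Delta g_*(\cdot-\theta_j)$ are polynomial in $\Delta$. At $\Delta=0$, they give $\Theta=\Phi(\cdot-\theta_j)$ and $y_j=0$. For $i>j$ they give $y_i=\frac34(w_{ij}-\nu_{ij}\tau^2)$, and for $i<j$ they give $\rho^{-1}$ times that expression.

Call a state *admissible* if $\Theta>0$ away from the node times and all $\Theta''(\theta_i)>0$. This condition is open. On compact sets of admissible coordinates, and for $t$ in a neighborhood of $[0,2\pi]$,

$$
Y(t)\le C+C\tau-c\tau^2,\qquad\tau=\min_i|t-\theta_i|/\Delta. \tag{16}
$$

*The return map.* Use the section $y_1'(0)=0$, and write $\mathbf z=\varepsilon^{10}\tilde{\mathbf z}$ on it. Consider initial coordinates in a compact admissible set.

The transition matrix of the inhibitory block has norm $O(\varepsilon^{-9})$ for all $t\ge0$. Since $u\ge0$ and $g_{\rm in}\ge0$, the output of the block is always at least $-C\varepsilon$. Over time intervals bounded away from zero, the transition matrix carries the factor $e^{-t/\varepsilon}$. It is then flat at $\varepsilon=0$, and extends smoothly by zero to $\varepsilon\le0$.

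The shifted profile $\tilde Y_t=Y_t(\cdot-t)$ obeys

$$
\partial_t\tilde Y=g_*(\cdot-t)\,u,\qquad Y_t(0)=\tilde Y_t(t).
$$

It is constant while $u=0$. As long as its coordinates stay in a compact admissible set, (16) gives $u=0$ outside the windows $|t-\theta_j|\le\Delta\bar\tau$, for a large fixed $\bar\tau$.

In the window of node $j$, put $t=\theta_j+\Delta\tau$. By (i) and (ii), the coordinates of $\tilde Y$ and the vector $\mathbf z$ obey a piecewise linear equation in $\tau$. Its coefficients are analytic in $(\varepsilon,\tau,\mathbf a)$, and $d\mathbf z/d\tau=O(\varepsilon)$.

At $\varepsilon=0$, we have $\mathbf z=0$, and the pulse does not change its own $y_j$. It therefore equals $(y_j-\frac34)_+$. It adds (13) to the later nodes, $\rho^{-1}$ times (13) to the earlier nodes, and $m_j\Phi(\cdot-\theta_j)$ to $\Theta$, where $m_j$ is its mass. This preserves admissibility. We choose $\bar\tau$ for a compact admissible neighborhood of all these intermediate states. Induction over the windows then justifies the description for small $\varepsilon$.

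At time $2\pi+\Delta\tau$, we have $Y=\rho\tilde Y(\cdot+\Delta\tau)$. Since $\Theta''(\theta_1)>0$, this curve crosses the section transversally. We obtain a return map that is continuous in the state, in $\mathbf a$, and in $\varepsilon\ge0$. At $\varepsilon=0$, it consists of the sweep map together with

$$
\Theta^+=\rho\Bigl(\Theta+\sum_jm_j\Phi(\cdot-\theta_j)\Bigr),\qquad\tilde{\mathbf z}^+=0. \tag{17}
$$

Where all pulses are nonzero, each window contains exactly two switching times, both transversal. There the return map is jointly smooth in the state, $\mathbf a$, and $\varepsilon$.

*Exact tuning.* At $\varepsilon=0$, the fixed point of the network extends to a fixed point with

$$
\Theta=\frac\rho{1-\rho}\sum_jm_j\Phi(\cdot-\theta_j).
$$

This state is admissible. All $m_j$ are positive, the translates of $\Phi$ have no other common zeros, and every node receives curvature from a clock.

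The coordinates added to those of the network do not affect the sweep. By (17), they add only the eigenvalues $\rho$ and $0$ to $D$, and they leave $\mathcal R$ and $\hat X$ unchanged. The extended family is therefore tunable at $\varepsilon=0$. By the implicit function theorem, the true return map is tunable at a nearby parameter $\mathbf a_\varepsilon$ for every small $\varepsilon>0$.

*The funnel leads to the origin.* Consider the extended map at $\varepsilon=0$. For small $\kappa_2$, the set $\mathcal K(\kappa_2)$ consists of admissible states. By Lemma 5, the network components of its orbits enter the funnel of the network within a number of sweeps that does not depend on $\kappa_2$. For small $\kappa_2$, Lemma 6(b) thus shows that all these orbits become silent.

Silent admissible states form an open, forward invariant set. By compactness and continuity, for small $\varepsilon>0$ every orbit from $\mathcal K(\kappa_2)$ reaches a fixed compact subset of it.

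On that subset, (i) and (16) give $Y\le\frac34-c$ on $[0,2\pi]$, for some $0<c<\frac34$. The same bound holds on $[0,\infty)$, because $Y(\theta+2\pi)=\rho Y(\theta)$. The free output of the inhibitory block is $O(\varepsilon)$. Hence $u$ remains zero forever, and the state converges to the origin.

*The cubes.* Fix a small rational $\varepsilon$ and take $\mathbf a=\mathbf a_\varepsilon$. Apply Lemma 4 with $\kappa=\kappa_2$ and with the constant $C_0$ of Lemma 5. Consider the section states with

$$
\hat X\in\mathcal X_{\mathsf M},\qquad|W|<K_0|\hat X|^2. \tag{18}
$$

If $\mathsf M$ halts, their orbits enter the funnel, meet $\mathcal K(\kappa_2)$, and converge to the origin. Otherwise their returns converge to the fixed point, so the trajectories converge to the periodic orbit through it. That orbit is nonconstant because it crosses the section transversally.

It remains to check computability. The weights and the interpolating functions come from linear algebra with computable data. By Section II-C, the return map, the function $\zeta$, and the 2-jet of $\mathcal R$ are computable, also in their dependence on $\mathbf a$. The parameter $\mathbf a_\varepsilon$ is an isolated solution of the tuning equations, so it is computable. The same then holds for the coefficients of the loop and for the coordinates $(\hat X,W)$. The finitely many constants in the estimates can be taken rational and built into the algorithm.

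Together with the flow time, $(\hat X,W)$ form a smooth computable chart near the fixed point. We can therefore compute a rational cube whose points flow from the open set (18) in a short positive or negative time. All these cubes lie in one bounded rational box.

Finally, apply Lemma 1. Take $\mathcal Q$ to be the product of that box with $|x_{\rm e}|\le\beta/\alpha$, and choose a cube $\mathcal U_{\mathsf M}\subset\mathcal Q$ over each cube just constructed. ∎

## V. Conclusion

A stable nominal loop and a minimum-phase constraint guarantee recovery in the plane. In higher dimension, the same assumptions leave global stability coNP-hard for rational data. With computable real data, they allow a safe recoverable set that no algorithm can determine, even in volume on a bounded box. One input and one affine constraint of relative degree one are enough for both results.

An effective classification of regions of attraction must therefore restrict the dimension, the structure of the loop, or the coefficients. We leave open the least dimension in which non-computability occurs, whether it occurs with rational coefficients, and whether global stability of rational minimum-phase filters is decidable.
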